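# Unconstrained Multi-answer Querying: A Short Proof of the Shannon Bound for Maximum Information Gain Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum information gain coding (MIGC) identifies an unknown symbol by always asking the $D$-answer query whose answer has the largest entropy. Li and Fan proved that, for a finite source with positive probabilities and with no constraint on the queries, MIGC gives no symbol a longer codeword than Shannon coding does. Their proof is by contradiction and carries two propositions through an induction on a sorted tree. This paper gives a direct proof of the same result, for every $D\ge2$ and every way of breaking ties. It rests on one observation: for any fixed symbol, each query on its path divides the probability of the *other* remaining candidates by at least $D$.

**Index Terms:** source coding, decision tree, greedy algorithm, Shannon coding.

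## I. Introduction

A strategy for identifying an unknown symbol by questions is a decision tree, and the answers along its paths form a prefix code. The game "Twenty Questions" is the familiar case. When every question is allowed, Huffman coding minimizes the expected number of questions [1], [2].

Many variants restrict the questions, for example to comparisons and equality tests [3] or to sets of bounded size [4]. For an arbitrary question set, finding the best tree is NP-hard [5]. A common remedy is to build the tree greedily from the root, taking the most informative question at each node [6].

Zhang, Sun and Chen [7] analyzed this rule for yes/no questions under the name Greedy Binary Separation Coding (GBSC). Li and Fan [8] extended it to questions with $D$ answers and called it Maximum Information Gain Coding (MIGC). Their main theorem states that, for unconstrained queries, the expected length of MIGC is at most that of Shannon coding. They deduce it from the same comparison for each individual symbol.

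This paper simplifies the proof. For a finite source with positive probabilities and unconstrained queries, the contributions are as follows.

(i) We isolate a single inequality between a node of the MIGC tree and its child.

(ii) By iterating it along one path, we obtain both the per-symbol bound and the average bound of [8].

(iii) We note that the same argument gives a slightly sharper bound, and also covers a splitting rule that runs in polynomial time.

Section II reviews the earlier arguments. Section III defines MIGC and contains the whole proof, which uses no outside result. Section IV discusses some particular scenarios, and Section V concludes.

## II. Related Works

### A. Greedy Binary Separation Coding and Its D-ary Extension

To our knowledge, the only earlier proofs of the per-symbol bound are [7, Proposition 5] for $D=2$ and [8, Lemma 2] for general $D$. Both suppose that a node of probability at least $D^{-k}$ lies at depth $k+1$. They then prove two propositions by induction towards the root, which turns out to have probability greater than one. The basic step and the inductive step each move a sibling subtree of that node to a lighter branch. In [8], the children are also sorted at every level.

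The idea of testing optimality by moving a fixed piece of probability comes from these papers, and the chain (4) below is a forward counterpart of their second proposition. The simplification is to *delete* one symbol from all the sets being compared. The optimality condition then becomes a one-step contraction that does not mention depth. The sorting, the two propositions and the contradiction are no longer needed.

### B. Balanced Partitions

The estimate "least load is at most average load", with one job left out, is familiar from Graham's analysis of list scheduling [9] and from local search for scheduling [10]. Our Lemma 1 is this estimate, with symbols as jobs and answers as machines.

Fano coding also splits from the top down, but only into consecutive blocks of the sorted alphabet. Bounds on its average length are given in [11], [12]. It is a different code, and those bounds are not used here.

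## III. Maximum Information Gain Coding

### A. Multi-answer Query Problem

Fix an integer $D\ge2$. All logarithms are to base $D$. The random variable $X$ takes values in a finite set $\mathcal X$, and $p(x)>0$ for every $x\in\mathcal X$. We write $p(U)=\sum_{x\in U}p(x)$, and $U\setminus y$ for $U\setminus\{y\}$.

**Definition 1.** A *$D$-ary partition* of $A\subseteq\mathcal X$ is a list $S=(U_1,\dots,U_D)$ of disjoint, possibly empty, sets with union $A$. Its *entropy* is

$$H(S)=\sum_{j=1}^D f\big(p(U_j)\big),\qquad f(t)=-t\log t,\quad f(0)=0. \tag{1}$$

The partition is *optimal* if no $D$-ary partition of $A$ has larger entropy.

The partition represents the query "Which $U_j$ contains $X$?". Given $X\in A$, the answer has entropy $H(S)/p(A)+\log p(A)$, and this equals the information gain because the answer is a function of $X$. Normalizing the probabilities therefore does not change which partitions are optimal.

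**Definition 2.** An *MIGC tree* for unconstrained queries has root $\mathcal X$. A node with one symbol is a leaf. The children of any other node are the nonempty parts of an optimal partition of that node, with ties broken arbitrarily. The *code length* $\ell(x)$ is the depth of the leaf $\{x\}$.

The construction terminates, since the answer has positive entropy exactly when at least two parts are nonempty. The expected lengths of MIGC and of Shannon coding are

$$L_m=\sum_x p(x)\,\ell(x),\qquad L_s=\sum_x p(x)\left\lceil\log\frac1{p(x)}\right\rceil .$$

### B. Intuition

If each child had at most $1/D$ of the probability of its parent, the bound would be immediate. This is false in general, but it becomes true once any one symbol of the child is deleted from both sets.

**Example 1.** Take $D=3$ and the probabilities $0.1,\,0.15,\,0.2,\,0.25,\,0.3$ of [8, Example 2]. An optimal partition has parts with probabilities $0.1+0.25$, $0.15+0.2$ and $0.3$. The first part exceeds $1/3$. After deleting the symbol of probability $0.1$, the parts have probabilities $0.25$, $0.35$ and $0.3$. The first is now the lightest, so it holds at most a third of what remains.

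The deletion costs nothing. As long as $x$ has not been identified, some other candidate remains, and we can delete that one.

### C. Near-optimality

**Theorem 1** (Li and Fan [8]). *For a finite source with positive probabilities, any $D\ge 2$ and unconstrained queries, every MIGC tree satisfies*

$$\ell(x)\le\left\lceil\log\frac1{p(x)}\right\rceil\quad\text{for all }x\in\mathcal X. \tag{2}$$

*In particular, $L_m\le L_s$.*

**Corollary 1.** *Under the same assumptions, $L_m<H(X)+1$.*

The corollary follows from $\lceil t\rceil<t+1$. These statements comprise Theorem 1, Lemma 2 and Corollary 1 of [8]. The bound in Lemma 2 is printed there as $\lceil\log p\rceil$, but its proof shows that (2) is meant.

We prove Theorem 1 through the following lemma.

**Lemma 1.** *If $B$ is a child of $A$ in an MIGC tree and $y\in B$, then*

$$p(B\setminus y)\le\frac{p(A\setminus y)}{D}. \tag{3}$$

*Proof.* Delete $y$ from the optimal partition chosen at $A$, leaving parts with probabilities $q_1,\dots,q_D$. Putting $y$ back into part $j$ adds

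$$f\big(q_j+p(y)\big)-f(q_j)$$

to the sum (1). Since $f$ is strictly concave and $p(y)>0$, this is a strictly decreasing function of $q_j$. By optimality, $y$ therefore came from a part with the least $q_j$. So $p(B\setminus y)=\min_j q_j\le\frac1D\sum_j q_j=p(A\setminus y)/D$. ∎

*Proof of Theorem 1.* If $|\mathcal X|=1$, both sides of (2) are zero. Otherwise, let $A$ be the parent of the leaf $\{x\}$, at depth $k=\ell(x)-1$, and choose $y\in A$ with $y\ne x$. Every node from the root to $A$ contains $y$, so $k$ applications of Lemma 1 give

$$p(x)\le p(A\setminus y)\le D^{-k}\,p(\mathcal X\setminus y)<D^{-k}. \tag{4}$$

Thus the integer $k$ is strictly less than $\log(1/p(x))$, which gives (2). Averaging over $x$ gives $L_m\le L_s$. ∎

## IV. Some Scenario Discussion

The proof is now complete. This section records what else it gives and why its assumptions are needed.

### A. Sources for Which the Bound Is Tight

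Let $|\mathcal X|\ge2$, and let $p_{\min}$ be the least probability. Since $p(\mathcal X\setminus y)\le1-p_{\min}$, the chain (4) also gives

$$\ell(x)\le1+\log\frac{1-p_{\min}}{p(x)}, \tag{5}$$

and hence $L_m\le H(X)+1+\log(1-p_{\min})$.

A $D$-ary tree of height at most $k$ has at most $D^k$ leaves. For the uniform source on $D^k+1$ symbols, some symbol therefore has length at least $k+1$, and it attains equality in (5). For the uniform source on $D^k$ symbols, (2) forces every length to equal $k$. So neither inequality in Theorem 1 can be made strict.

### B. Splitting Without Exact Optimization

Finding an optimal partition is NP-hard already for $D=2$, since it decides the PARTITION problem [13]. However, the proof of Theorem 1 needs only (3) and the fact that each internal node has at least two children.

Both properties hold for Graham's longest-processing-time rule [9], which runs in polynomial time. This rule takes the symbols of a node in order of nonincreasing probability and puts each into a currently lightest part. The first two symbols go to different parts. If $y\in U_j$ and $z$ is the last symbol put into $U_j$, then $p(z)\le p(y)$, so

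$$p(U_j\setminus y)\le p(U_j\setminus z)\le p(U_i)\quad\text{for all }i\ne j.$$

Thus $U_j$ is a lightest part after $y$ is deleted, and (3) follows as before. For unconstrained queries, the tree built by this rule therefore satisfies Theorem 1, Corollary 1 and (5) as well.

### C. Constrained Queries and Zero Probabilities

As in [8], the theorem concerns unconstrained queries, and this assumption cannot be dropped. Let $D=2$, let $X$ be uniform on four symbols, and allow only the questions "Is $X=x$?". Every strategy then needs at least $9/4$ questions on average, while $L_s=2$.

Symbols of probability zero must be discarded before the tree is built. If a binary tree had to separate all three symbols of $(1/2,1/2,0)$, its expected length would be at least $3/2$, while $L_s=1$.

## V. Conclusion

For a finite source with positive probabilities and unconstrained queries, MIGC always places each symbol in a part that is lightest when that symbol is left out. Applying this fact to the last competitor of $x$ shows that the codeword of $x$ is no longer than its Shannon codeword. This gives a direct proof of the theorem of Li and Fan, and of the binary theorem of Zhang, Sun and Chen as the case $D=2$.
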